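\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\g}{\gamma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\toP}{\stackrel{\rm P}{\to}}
\newcommand{\tod}{\stackrel{\rm d}{\to}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\halmos}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{A short proof of the asymptotic normality\\ of three tail index estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Paulauskas and Vai\v{c}iulis on the asymptotic normality of their generalizations of the Hill and moment ratio estimators. The second order condition is used once, to approximate all log-excesses uniformly. Two of the estimators turn out to be the average of a function divided by the average of its derivative, so their bias and variance come from integration by parts. Potter-type inequalities, a separate consistency theorem and multivariate limit theorems are not needed. We also show that the original statement for the remaining estimator requires $\g r>-1$, and we describe what happens otherwise.
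\end{abstract}

\section{Introduction and formulation of results}

Since the work of Hill \cite{Hill}, the heaviness of a tail has usually been estimated from the logarithms of the largest observations. Let $X_1,\dots,X_n$ be independent identically distributed (i.i.d.) nonnegative random variables with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put $U(t)=F^{\leftarrow}(1-1/t)$, where either version of the generalized inverse may be taken. We work under the second order regular variation condition: for some $\g>0$ and $\rho<0$,
\begin{equation}\label{sorv}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^{\g}}{A(t)}=x^{\g}\,\frac{x^{\rho}-1}{\rho},\qquad x>0,
\end{equation}
where $A$ is measurable, is nonzero and of one sign for large $t$, and tends to zero. The number $k=k(n)$ of order statistics in use satisfies
\begin{equation}\label{kn}
k\to\infty,\qquad n/k\to\infty,\qquad \sqrt{k}\,A(n/k)\to\mu\in\mathbb{R}.
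\end{equation}

To estimate $\g$, Paulauskas and Vai\v{c}iulis \cite{PV} introduced the statistics
$$
G_n(k,r,u)=\frac1k\sum_{i=0}^{k-1}\left(\frac{X_{n-i,n}}{X_{n-k,n}}\right)^{r}\ln^u\frac{X_{n-i,n}}{X_{n-k,n}},
$$
where $r$ is a real tuning parameter. With the abbreviation $G_u=G_n(k,r,u)$, their estimators are
$$
\hat\g_n^{(1)}=\frac{G_0-1}{rG_0},\qquad
\hat\g_n^{(2)}=\frac{2G_1}{2rG_1+1+\sqrt{4rG_1+1}},\qquad
\hat\g_n^{(3)}=\frac{rG_1-G_0+1}{r^2G_1}.
$$
For $r=0$ the first is defined as the Hill estimator $G_1$, and the third as the moment ratio estimator $G_2/(2G_1)$ of \cite{DJV}. On the event where one of our statistics is undefined, it may be given any value.

The estimator $\hat\g_n^{(1)}$ had been studied in \cite{BSS,BGP,PV13}, and further estimators were later proposed in \cite{VM}. The main result of \cite{PV}, Theorem 1.3 there, is the asymptotic normality of $\hat\g_n^{(j)}$, $j=1,2,3$. Our aim is a simpler proof of it under the same assumptions.

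Let $Z_1,\dots,Z_k$ be the normalized log-excesses $\g^{-1}\ln(X_{n-i,n}/X_{n-k,n})$, $0\le i<k$, listed in any order. We write
$$
S_n(\psi)=\frac1k\sum_{i=1}^k\psi(Z_i),\qquad
\av{\psi}=\int_0^\infty\psi(x)e^{-x}\,dx,\qquad
f(x)=\frac{e^{\rho x}-1}{\rho}.
$$
Since $\rho<0$, we have $0\le f\le1/|\rho|$ on $[0,\infty)$. For the same reason the following approximation holds uniformly, up to and including the sample maximum.

\begin{theorem}\label{thm1}
Assume \eqref{sorv} and \eqref{kn}. For each $n$ the sample can be constructed together with i.i.d.\ standard exponential variables $E_1,\dots,E_k$, and the $Z_i$ can be ordered, in such a way that
\begin{equation}\label{unif}
\max_{1\le i\le k}\Big|\sqrt{k}\,(Z_i-E_i)-\frac{\mu}{\g}f(E_i)\Big|\toP0 .
\end{equation}
\end{theorem}

Call $\psi\in C^2[0,\infty)$ \emph{admissible} if $|\psi(x)|+|\psi'(x)|+|\psi''(x)|\le Ce^{cx}$ for some $C$ and some $0<c<1/2$. Taylor's formula turns \eqref{unif} into a limit theorem.

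\begin{theorem}\label{thm2}
Assume \eqref{sorv} and \eqref{kn}. For every admissible $\psi$,
$$
\sqrt{k}\,\big(S_n(\psi)-\av{\psi}\big)\tod
\N\Big(\frac{\mu}{\g}\av{\psi'f},\ \av{\psi^2}-\av{\psi}^2\Big).
$$
\end{theorem}

The next statement contains both $\hat\g_n^{(1)}$ and $\hat\g_n^{(3)}$, the case $r=0$ included. They correspond to $w(x)=e^{\g rx}$ and $w(x)=xe^{\g rx}$.

\begin{corollary}\label{cor1}
Assume \eqref{sorv} and \eqref{kn}. Let $w$ be admissible, $\av{w}\ne0$, and $W(x)=\int_0^xw(y)\,dy$. Then
\begin{equation}\label{ratio}
\sqrt{k}\left(\g\,\frac{S_n(W)}{S_n(w)}-\g\right)\tod
\N\left(\mu\,\frac{\av{we^{\rho x}}}{\av{w}},\ \g^2\,\frac{\av{w^2}}{\av{w}^2}\right).
\end{equation}
\end{corollary}

To state the main theorem, put $R=\g r$, $d_1=1-R$, $d_2=1-2R$ and
\begin{align*}
\nu_1&=\frac{d_1}{d_1-\rho}, & \sigma_1^2&=\frac{\g^2d_1^2}{d_2},\\
\nu_2&=\frac{d_1(1-\rho-R^2)}{(1+R)(d_1-\rho)^2}, & \sigma_2^2&=\frac{\g^2d_1^2(d_2+2R^4)}{(1+R)^2d_2^3},\\
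\nu_3&=\frac{d_1^2}{(d_1-\rho)^2}, & \sigma_3^2&=\frac{2\g^2d_1^4}{d_2^3}.
\end{align*}

\begin{theorem}\label{thm3}
Assume \eqref{sorv}, \eqref{kn} and $R<1/2$.

{\rm (i)} For $j=1,3$, and for $j=2$ if $R>-1$,
\begin{equation}\label{main}
\sqrt{k}\,\big(\hat\g_n^{(j)}-\g\big)\tod\N(\mu\nu_j,\sigma_j^2).
\end{equation}

{\rm (ii)} If $R<-1$, then
$\sqrt{k}\,\big(\hat\g_n^{(2)}-\g/R^2\big)\tod\N(-\mu\nu_2/R^2,\ \sigma_2^2/R^4)$.
If $R=-1$, then the probability that the radicand $4rG_1+1$ is negative tends to a limit in $(0,1)$.
\end{theorem}

In \cite{PV} (we refer throughout to the arXiv version), relation \eqref{main} is stated for all $R<1/2$, also when $j=2$. But $\nu_2$ and $\sigma_2^2$ are undefined at $R=-1$, and by (ii) the estimator $\hat\g_n^{(2)}$ is inconsistent for $R<-1$. For instance, if $\g=1$ and $r=-2$, then $G_1\toP1/9$ and $\hat\g_n^{(2)}\toP1/4$. Thus part (i) covers every case in which the original statement is true.

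Section 2 compares our argument with earlier ones and gives the sources of its ingredients. Conclusions follow in Section 3, and Section 4 contains all the proofs.

\section{Comparison with earlier proofs}

The only direct proof for all three estimators that we know of is the one in \cite{PV}. It has four stages.
\begin{enumerate}
\item A consistency theorem for $G_n(k,r,u)$ is derived from Potter's bounds.
\item Two weighted second order inequalities, one for a power and one for the logarithm of $U(tx)/U(t)$, are quoted and multiplied. The resulting cross terms are estimated.
\item A bivariate limit theorem for $(G_0,G_1)$ is proved by the Cram\'er--Wold device. It involves two biases and a covariance matrix.
\item Each estimator is rewritten separately, and its bias and variance are assembled from these constants.
\end{enumerate}
Here stage 1 is absent. In place of stage 2 we expand the log-excesses themselves, before any function is applied to them. The error in \eqref{unif} carries no weight, so it is irrelevant whether that function is a product or is monotone. Stage 3 is absent too, because the error of the ratio in \eqref{ratio} is governed by the single average $S_n(W-w)$. For $j=1,3$, stage 4 reduces to reading off gamma integrals.

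The restriction $R>-1$ is also needed in the original argument. At stage 4 it divides by $2d_1G_1-\g+\g\sqrt{4rG_1+1}$. At the limiting value $G_1=\g/d_1^2$ this equals $\g(1+R+|1+R|)/d_1$, which vanishes for $R\le-1$.

One could instead start from a general theorem. The method of Drees \cite{Drees}, discussed in \cite{PV}, requires a weighted approximation of the tail quantile process and Hadamard differentiability of the functional. Segers \cite{Segers} proved asymptotic normality for averages of a general function of the ratios $X_{n-i,n}/X_{n-k,n}$. That approach first gives a limit theorem with random centering, and then replaces the centering by a constant; see also \cite{KOV}, where uniform bounds on the slowly varying part of $U$ are used. Bobbia, Dombry and Varron \cite[Theorem 3.7]{BDV} compare the excesses with a perturbed Pareto sample in Wasserstein distance. These theories reach much further than we need, and quoting them would leave the main work to their proofs.

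Theorem \ref{thm1} is a coupling in the spirit of \cite{BDV}, and Theorem \ref{thm2} is a result of the type found in \cite{Segers}. We claim no novelty for these two statements. The exponential representation behind them is due to R\'enyi \cite{Renyi} and is standard for the Hill estimator \cite[Section 3.2]{HF}. The fact that $\ln U(t)-\g\ln t$ converges, with a remainder equivalent to $A(t)/\rho$, is also classical \cite[Appendix B.2]{HF}. We reprove it by summing a geometric series.

The integration by parts used below is Stein's identity for the exponential law. Estimators built from such identities are studied in \cite{EFGPS,NW}. In particular, for an exactly exponential sample Nik and Wei{\ss} \cite[Section 2]{NW} consider the reciprocal of the ratio in \eqref{ratio} and obtain the corresponding variance formula. What we add is the observation that $\hat\g_n^{(1)}$ and $\hat\g_n^{(3)}$ are ratios of this kind, and that the same identity gives their second order bias. We have not found this in the literature.

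\section{Conclusions}

The asymptotic normality of the three estimators follows from one uniform approximation, the classical limit theorems for i.i.d.\ real variables, and elementary calculus. Formula \eqref{ratio} also explains the form of the constants: the bias factor is the mean of $e^{\rho x}$ under the exponential law reweighted by $w$. Other weights require no new argument. For example, $w(x)=x^{p-1}$ with a positive integer $p$ gives the known bias and variance of the Lehmer mean estimators recalled in \cite[Section 2.2]{HCG}.

\section{Proofs}

From the theory of regular variation we use only Karamata's uniform convergence theorem \cite[Theorem 1.5.2]{BGT}, in additive form.
\begin{quote}
(K) \emph{Let $b$ be measurable, and nonzero and of one sign for large arguments. If $\rho<0$ and $b(s+x)/b(s)\to e^{\rho x}$ as $s\to\infty$ for every real $x$, then the convergence is uniform in $x\ge-1$.}
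\end{quote}
Its short classical proof is recalled at the end of the section.

\bigskip
\noindent{\it Proof of Theorem \ref{thm1}.}
For large $s$ put $h(s)=\ln U(e^s)-\g s$ and $a(s)=A(e^s)$. Since $a(s)\to0$, condition \eqref{sorv} gives, on taking logarithms,
\begin{equation}\label{log}
\frac{h(s+x)-h(s)}{a(s)}\to f(x),\qquad s\to\infty,\quad x\in\mathbb{R}.
\end{equation}
Hence $\Delta(s)=h(s+1)-h(s)$ satisfies $\Delta(s+1)/\Delta(s)\to(f(2)-f(1))/f(1)=e^\rho$. So there is $\theta<1$ such that $|\Delta(s+m)|\le\theta^m|\Delta(s)|$ for all large $s$ and all integers $m\ge0$. It follows that $h(s+m)$ has a finite limit $h_\infty$ as $m\to\infty$. This limit does not depend on $s$, since $h(s+m+x)-h(s+m)\to0$ by \eqref{log}. Put $b=h-h_\infty$. By dominated convergence,
$$
\frac{b(s)}{a(s)}=-\sum_{m\ge0}\frac{\Delta(s+m)}{a(s)}\ \to\ -\sum_{m\ge0}\big(f(m+1)-f(m)\big)=\frac1\rho .
$$
Now \eqref{log} says that $b(s+x)/b(s)\to1+\rho f(x)=e^{\rho x}$, and (K) applies. With $s_n=\ln(n/k)$ we have $\sqrt k\,b(s_n)\to\mu/\rho$, and therefore
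\begin{equation}\label{eps}
\varepsilon_n:=\sup_{x\ge-1}\Big|\sqrt{k}\,b(s_n+x)-\frac{\mu}{\rho}\,e^{\rho x}\Big|\to0 .
\end{equation}

Take $X_j=U(e^{\eta_j})$, where $\eta_1,\dots,\eta_n$ are i.i.d.\ standard exponential. Let $T$ be the $(k+1)$-th largest $\eta_j$, and let $T+E_1,\dots,T+E_k$ be the $k$ larger ones, in order of appearance. The density of $(T,E_1,\dots,E_k)$ on $(0,\infty)^{k+1}$ is proportional to
$$
(1-e^{-t})^{n-k-1}e^{-(k+1)t}\,e^{-x_1}\cdots e^{-x_k}.
$$
Thus the $E_i$ are i.i.d.\ standard exponential, and $e^{-T}$ has a beta law with mean $(k+1)/(n+1)$ and variance at most $(k+1)/n^2$. By Chebyshev's inequality, $\tau_n:=T-s_n\toP0$.

Since $U$ is nondecreasing, the $Z_i$ can be ordered so that
$$
\g(Z_i-E_i)=b(T+E_i)-b(T).
$$
On the event $\{\tau_n\ge-1\}$, apply \eqref{eps} at $x=\tau_n+E_i$ and at $x=\tau_n$. This gives
$$
\max_i\big|\g\sqrt k\,(Z_i-E_i)-\mu e^{\rho\tau_n}f(E_i)\big|\le2\varepsilon_n .
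$$
As $e^{\rho\tau_n}\toP1$ and $f$ is bounded on $[0,\infty)$, relation \eqref{unif} follows.
\halmos

\noindent{\it Proof of Theorem \ref{thm2}.}
By \eqref{unif}, $\delta_n:=\max_i|Z_i-E_i|=O_p(k^{-1/2})$. By Taylor's formula,
$$
|\psi(Z_i)-\psi(E_i)-\psi'(E_i)(Z_i-E_i)|\le C\delta_n^2e^{c\delta_n}e^{cE_i}.
$$
Substitute \eqref{unif} into the linear term, use $|\psi'(E_i)|\le Ce^{cE_i}$, and sum over $i$:
$$
\sqrt k\,\big(S_n(\psi)-\av\psi\big)
=\frac1{\sqrt k}\sum_{i=1}^k\big(\psi(E_i)-\av\psi\big)
+\frac{\mu}{\g k}\sum_{i=1}^k\psi'(E_i)f(E_i)
+\frac{o_p(1)}k\sum_{i=1}^ke^{cE_i}.
$$
Since $c<1/2$, the central limit theorem applies to the first term. By the law of large numbers, the second term tends in probability to $(\mu/\g)\av{\psi'f}$ and the third to zero. Slutsky's lemma completes the proof.
\halmos

\noindent{\it Proof of Corollary \ref{cor1}.}
The function $\psi=W-w$ is admissible, and the left-hand side of \eqref{ratio} equals $\g\sqrt k\,S_n(\psi)/S_n(w)$. The functions $\phi=W$, $W^2$, $wf$ vanish at zero. They and their derivatives are $O(e^{2cx})$ with $2c<1$, so integration by parts gives $\av{\phi-\phi'}=0$ for each of them. Since
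$$
\psi=W-W',\qquad \psi^2=w^2+W^2-(W^2)',\qquad \psi'f=we^{\rho x}+wf-(wf)',
$$
we obtain $\av\psi=0$, $\av{\psi^2}=\av{w^2}$ and $\av{\psi'f}=\av{we^{\rho x}}$. Theorem \ref{thm2} now gives the limit law of $\sqrt k\,S_n(\psi)$, and also $S_n(w)\toP\av w$. This proves \eqref{ratio}.
\halmos

\noindent{\it Proof of Theorem \ref{thm3}.}
For $m=0,1,2$ the function $w_m(x)=x^me^{Rx}$ is admissible, because $R<1/2$, and $G_m=\g^mS_n(w_m)$. Every integral below is evaluated by $\av{x^me^{zx}}=m!/(1-z)^{m+1}$, $z<1$.

{\it The cases $j=1,3$.} The primitives of $w_0$ and $w_1$ vanishing at zero are
$$
W_0(x)=\frac{e^{Rx}-1}{R},\qquad W_1(x)=\frac{Rxe^{Rx}-e^{Rx}+1}{R^2},
$$
or $x$ and $x^2/2$ if $R=0$. So, by definition,
$$
\hat\g_n^{(1)}=\g\,\frac{S_n(W_0)}{S_n(w_0)},\qquad \hat\g_n^{(3)}=\g\,\frac{S_n(W_1)}{S_n(w_1)}.
$$
Corollary \ref{cor1} gives \eqref{main}, since
$$
\frac{\av{w_me^{\rho x}}}{\av{w_m}}=\Big(\frac{d_1}{d_1-\rho}\Big)^{m+1},\qquad
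\frac{\av{w_m^2}}{\av{w_m}^2}=\binom{2m}{m}\frac{d_1^{2m+2}}{d_2^{2m+1}} .
$$

{\it The case $j=2$.} Put $V_n=S_n(w_1)$. By Theorem \ref{thm2}, $\sqrt k\,(V_n-d_1^{-2})$ converges in law to a normal variable $Y$ with mean
$$
\frac{\mu}{\g}\av{w_1'f}=\frac{\mu}{\g\rho}\Big(\frac{1-\rho}{(d_1-\rho)^2}-\frac1{d_1^2}\Big)
=\frac{\mu(1-\rho-R^2)}{\g d_1^2(d_1-\rho)^2}
$$
and variance $2d_2^{-3}-d_1^{-4}=(d_2+2R^4)/(d_2^3d_1^4)$. Let
$$
\Phi(v)=\frac{4v}{(1+\sqrt{1+4Rv})^2},\qquad q(t)=\frac{t}{(1-Rt)^2},
$$
so that $\hat\g_n^{(2)}=\g\Phi(V_n)$. For $|Rt|<1$ we have $\sqrt{1+4Rq(t)}=(1+Rt)/(1-Rt)>0$, and hence $\Phi(q(t))=t$. If such a $t$ satisfies $q(t)=d_1^{-2}$, the delta method gives
$$
\sqrt k\,\big(\hat\g_n^{(2)}-\g t\big)\tod\frac{\g Y}{q'(t)},\qquad q'(t)=\frac{1+Rt}{(1-Rt)^3}.
$$
For $R>-1$ take $t=1$. The limit is $\g d_1^3Y/(1+R)$, whose law is $\N(\mu\nu_2,\sigma_2^2)$. This completes the proof of (i).

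For $R<-1$ take $t=R^{-2}$, for which $q(t)=d_1^{-2}$ and $q'(t)=-R^2q'(1)$. For $R=-1$ we have $\sqrt k\,(4rG_1+1)=-4\sqrt k\,(V_n-1/4)\tod-4Y$, and $Y$ has positive variance. This proves (ii).
\halmos

\noindent{\it Proof of {\rm (K)}} (classical; see \cite[Section 1.2]{BGT}).
Put $\ell(s)=\ln|b(s)|-\rho s$ and fix $0<\varepsilon<|\rho|/4$. By dominated convergence, the set $\{y\in[s,s+2]:|\ell(y)-\ell(s)|\le\varepsilon\}$ has measure greater than $3/2$ for large $s$. If $|s-s'|\le1$, the sets belonging to $s$ and $s'$ lie in an interval of length $3$. They therefore meet, and $|\ell(s')-\ell(s)|\le2\varepsilon$. Iterating, we get $|\ell(s+x)-\ell(s)|\le2\varepsilon(1+|x|)$ for all large $s$ and all $x\ge-1$. Consequently
$$
\Big|\frac{b(s+x)}{b(s)}-e^{\rho x}\Big|\le2\varepsilon(1+|x|)\,e^{\rho x+|\rho|(1+|x|)/2}\le C_\rho\,\varepsilon,
$$
where $C_\rho$ depends only on $\rho$.
\halmos

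\end{document}
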